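# Small-step convergence for monotone variational inequalities over strongly nonexpansive fixed point sets: an exact criterion in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iemoto, Hishinuma and Iiduka studied an explicit algorithm for a monotone, hemicontinuous variational inequality over the fixed point set of a strongly nonexpansive mapping. Their convergence theorems rest on hypotheses about the generated sequence. For every solvable problem of this kind in a separable Hilbert space, we replace those hypotheses by a smallness condition on normalized step sizes that does not depend on the initial point. Under this condition the weighted averages always converge weakly to a solution. The iterates themselves do so, for all initial points and all sufficiently small nonsummable steps, if and only if every trajectory of the associated projected flow converges weakly. No error bound, compactness or Lipschitz continuity of the operator is assumed. The smallness threshold is not explicit and depends on the operator and the mapping; an example shows that dependence on the mapping is unavoidable. For arbitrary square-summable, nonsummable steps, we also weaken the hypotheses of the earlier theorem. We remove its $o(r_n)$ hypothesis when the operator is paramonotone and Fréchet differentiable at one solution.

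**MSC:** 47H05; 47H20; 47J20; 47J25

**Keywords:** variational inequality problem; fixed point set; strongly nonexpansive mapping; monotone operator; projected flow

## 1 Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ a monotone, hemicontinuous operator, and $T:H\to H$ a strongly nonexpansive mapping with $C:=\mathrm{Fix}(T)$. We consider the problem

$$\text{find } z\in C \text{ such that } \langle Az,y-z\rangle\ge 0 \text{ for all } y\in C. \tag{1}$$

Its solution set $Z:=\mathrm{VI}(C,A)$ is assumed to be nonempty. When $A$ is strongly monotone and Lipschitz continuous, Yamada's hybrid steepest descent method [1] solves (1) without projecting onto $C$. For monotone $A$, Iemoto, Hishinuma and Iiduka [2], extending [3], analyzed the iteration

$$y_n=T(x_n-r_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n \tag{2}$$

with $\limsup_n\alpha_n<1$. Their Theorem 3.2 gives weak convergence to a solution if $\sum r_n^2<\infty$ and

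- **(H1)** $\{Ax_n\}$ is bounded;
- **(H2)** $\|x_n-y_n\|/r_n\to0$;
- **(H3)** there is $n_0$ such that $\langle Ax_n,x_n-q\rangle\ge0$ for all $q\in Z$ and $n\ge n_0$.

Their Theorem 3.1 dispenses with (H3) when $\sum r_n<\infty$. All three hypotheses concern the output of the algorithm. They leave open which problems (2) solves with step sizes prescribed in advance.

Three lines of work bear on this question.

*Paramonotone operators.* Ogura and Yamada [4] treat Lipschitz paramonotone operators over bounded fixed point sets in finite dimension. Bello Cruz and Iusem [5] treat one-step projection methods.

*Penalty and diagonal methods.* The methods in [6, 7] rely on a summability condition of Attouch–Czarnecki type. For general monotone operators they give weak convergence of averages. The same is true of the recent method of Boţ, Chenchene, Csetnek and Hulett [8], which also comes with rates.

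*Asymptotic equivalence.* Proximal and forward–backward sequences with suitable steps are almost-orbits of a flow, and so inherit its convergence [9–12]. For (1), this approach requires the iterates to approach $C$ in norm. That can fail for (2) even when $A=0$, by Hundal's example [13].

We prove an asymptotic equivalence in the weak topology, valid for every strongly nonexpansive $T$. With $N_C$ denoting the normal cone, consider the projected flow

$$-z'(t)\in Az(t)+N_C(z(t)),\qquad z(0)\in C, \tag{3}$$

and the following property of the pair $(C,A)$:

**(F)** Every solution of (3) converges weakly as $t\to\infty$.

Suppose that $H$ is separable and that the normalized steps $r_n\max\{1,\|Ax_n\|\}$ are nonsummable and lie below a threshold determined by $T$ and $A$. Theorem 3.1 shows that, from every initial point, the weighted averages converge weakly to a solution, and that under (F) the iterates do too. None of (H1)–(H3) is assumed. Theorem 3.2 shows that (F) is necessary for such a threshold to exist for the iterates.

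We prove that the threshold exists, but give neither a formula for it nor a convergence rate. Theorem 3.3 complements this with a result for all square-summable, nonsummable normalized steps in any Hilbert space. It removes (H1), weakens (H3), and either weakens (H2) or removes it for paramonotone operators that are Fréchet differentiable at a solution.

Section 2 collects the tools. Section 3 contains the algorithm and its analysis. Section 4 gives examples, including one showing that the threshold must depend on $T$. Section 5 summarizes the results.

## 2 Preliminaries

Weak convergence is written $\rightharpoonup$, the metric projection onto $C$ is $P_C$, and $\xi_+:=\max\{\xi,0\}$. We fix a point $p\in Z$. The following fact is standard.

**Lemma 2.1** *If nonnegative sequences satisfy $u_{n+1}+v_n\le u_n+e_n$ and $\sum e_n<\infty$, then $\{u_n\}$ converges and $\sum v_n<\infty$.*

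### 2.1 Strongly nonexpansive mappings

A nonexpansive mapping $T$ is *strongly nonexpansive* [14] if, for bounded sequences,
$$\|u_k-v_k\|-\|Tu_k-Tv_k\|\to0\quad\text{implies}\quad (u_k-v_k)-(Tu_k-Tv_k)\to0 .$$
Examples are firmly nonexpansive mappings and the mappings $(1-\alpha)I+\alpha U$ with $U$ nonexpansive and $\alpha\in(0,1)$. Put
$$B(R,\eta):=\{x\in H:\|x-p\|\le R,\ \|x-Tx\|\le\eta\}.$$
By the demiclosedness principle, $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$ imply $u\in C$. Since balls are weakly sequentially compact, it follows that

$$\lim_{\eta\downarrow0}\ \sup_{x\in B(R,\eta)}\langle\nu,x-w\rangle_+=0\qquad(R>0,\ w\in C,\ \nu\in N_C(w)). \tag{4}$$

### 2.2 Variational inequality and projected flow

We use the following classical facts; see [11, 15]. The operator $A$ is maximal monotone, locally bounded and norm-to-weak continuous. The operator $A+N_C$ is maximal monotone, with domain $C$ and closed convex zero set $Z$. A point $v\in C$ lies in $Z$ if and only if $\langle Ay,y-v\rangle\ge0$ for all $y\in C$ (Minty's lemma).

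For $c\in C$, inclusion (3) has a unique Lipschitz solution $S(t)c$ starting at $c$; it satisfies (3) almost everywhere. The mappings $S(t):C\to C$ form a jointly continuous nonexpansive semigroup whose common fixed point set is $Z$.

- (Baillon–Brézis [16]) The means $t^{-1}\int_0^tS(h)c\,dh$ converge weakly to a point of $Z$. In particular, the weak limit of a trajectory, if it exists, lies in $Z$.
- (Bruck [17]) Property (F) holds if $A+N_C$ is *demipositive*. This means that, for some $q\in Z$, the conditions $w_k\rightharpoonup v$, $g_k\in(A+N_C)w_k$, $\sup\|g_k\|<\infty$ and $\langle g_k,w_k-q\rangle\to0$ imply $v\in Z$. Subdifferentials of proper lower semicontinuous convex functions with minimizers are demipositive.

Choose $\delta,\beta>0$ such that $\|Ay\|\le\beta$ when $\|y-p\|\le\delta$. Testing monotonicity against $y=p+\delta e$ with $\|e\|=1$ gives $\delta\|Ax\|\le\langle Ax,x-p\rangle+\beta(\|x-p\|+\delta)$. This yields the familiar estimate

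$$\|Ax\|\le\kappa\bigl(1+\|x-p\|+|\langle Ax,x-p\rangle|\bigr)\qquad(x\in H) \tag{5}$$

for some constant $\kappa$.

The operator $A$ is *paramonotone* if $\langle Ax-Ay,x-y\rangle=0$ implies $Ax=Ay$. Strictly monotone operators are paramonotone.

**Lemma 2.2** *Let $A$ be paramonotone and Fréchet differentiable at $p$. If $w_k\rightharpoonup v\in C$ and $\langle Aw_k,w_k-p\rangle\to0$, then $v\in Z$. In particular, $A+N_C$ is demipositive.*

*Proof* Put $h_k:=w_k-p$, $h:=v-p$, $Gy:=A(p+y)-Ap$ and $D:=G'(0)$. Since $\langle Gh_k,h_k\rangle\ge0$ and $\langle Ap,h_k\rangle\to\langle Ap,h\rangle\ge0$, we have $\langle Ap,h\rangle=0$ and $\langle Gh_k,h_k\rangle\to0$.

For $s\in(0,1)$, monotonicity gives $\langle G(sh_k),h_k\rangle\le\langle Gh_k,h_k\rangle$. The left side equals $s\langle Dh_k,h_k\rangle+o(s)$, uniformly in $k$. Hence $\limsup_k\langle Dh_k,h_k\rangle\le0$. The quadratic form of $D$ is nonnegative and continuous, hence weakly lower semicontinuous. Therefore $\langle Dh,h\rangle=0$.

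By (5), we may assume that $Gh_k\rightharpoonup g$. Letting $k\to\infty$ in $\langle Gy-Gh_k,y-h_k\rangle\ge0$ gives
$$\langle Gy,y-h\rangle\ge\langle g,y\rangle\qquad(y\in H).$$
For $y=-sh$ the left side is $o(s)$, so $\langle g,h\rangle\ge0$. Taking $y=sh$ now gives $\langle G(sh),h\rangle\le0$. Letting $s\uparrow1$, we get $\langle Gh,h\rangle=0$. Thus $Av=Ap$, and $\langle Av,y-v\rangle=\langle Ap,y-p\rangle\ge0$ for all $y\in C$.

The last assertion follows because $g_k\in(A+N_C)w_k$ implies $0\le\langle Aw_k,w_k-p\rangle\le\langle g_k,w_k-p\rangle$. □

## 3 Solving the variational inequality over the fixed point set

The algorithm is iteration (2), parametrized by its normalized steps.

**Algorithm 3.1**

Step 0. Take $x_1\in H$, $\{\gamma_n\}\subset(0,\infty)$ and $\{\alpha_n\}\subset[0,1)$ with $\sup_n\alpha_n<1$. Set $n:=1$.

Step 1. Put $r_n:=\gamma_n/\max\{1,\|Ax_n\|\}$, and compute $y_n$ and $x_{n+1}$ by (2).

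Step 2. Increase $n$ by one and return to Step 1.

We call a sequence generated in this way a *run*, and write
$$\lambda_n:=(1-\alpha_n)r_n,\qquad s_n:=\sum_{k<n}\gamma_k,\qquad t_n:=\sum_{k<n}\lambda_k\le s_n .$$
We also put $x(t):=x_n$ for $t\in[t_n,t_{n+1})$.

A *gauge* is a nonincreasing sequence $\rho=\{\rho_j\}_{j\ge0}\subset(0,1)$. A run is *$\rho$-fine* if
$$\sum_n\gamma_n=\infty\qquad\text{and}\qquad\gamma_n\le\rho_{\lfloor s_n\rfloor}\quad\text{for all }n .$$
This condition involves only $\{\gamma_n\}$. It can be met for every gauge, for instance by the recursion $\gamma_n:=\rho_{\lfloor s_n\rfloor}$.

Convexity of the squared norm and nonexpansivity give

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\lambda_n\langle Ax_n,x_n-y\rangle+\gamma_n^2\qquad(y\in C). \tag{6}$$

Moreover, $x_{n+1}$ lies within $\gamma_n$ of $w:=\alpha_nx_n+(1-\alpha_n)Tx_n$, and $\|w-Tw\|\le\|w-Tx_n\|+\|x_n-w\|=\|x_n-Tx_n\|$. Hence

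$$\|x_{n+1}-p\|\le\|x_n-p\|-(1-\alpha_n)\bigl(\|x_n-p\|-\|Tx_n-p\|\bigr)+\gamma_n, \tag{7}$$

$$\|x_{n+1}-Tx_{n+1}\|\le\|x_n-Tx_n\|+2\gamma_n. \tag{8}$$

We begin with three lemmas.

**Lemma 3.1** *Suppose that $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\sum r_n\langle Ax_n,p-x_n\rangle_+<\infty$. Then $\{\|x_n-p\|\}$ converges, $\sum\lambda_n|\langle Ax_n,x_n-p\rangle|<\infty$, and $t_n\to\infty$.*

*Proof* The first two claims follow from (6) and Lemma 2.1. By (5), there is a constant $\kappa'$ such that
$$(1-\alpha_n)\gamma_n\le\lambda_n(1+\|Ax_n\|)\le\kappa'\lambda_n\bigl(1+|\langle Ax_n,x_n-p\rangle|\bigr).$$
The left side is not summable, so $\sum\lambda_n=\infty$. □

The next lemma shows that fine steps force the residual to decay at any prescribed speed relative to $s_n$.

**Lemma 3.2** *Let $b\ge1$ and $\eta_j>0$ for $j\ge0$. There is a gauge $\rho$ such that every $\rho$-fine run is bounded, has $t_n\to\infty$, and satisfies*

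$$\sup_{n:\,s_n\ge j}\|x_n-Tx_n\|\le\eta_j,\qquad\sum_{n:\,s_n\ge j}\gamma_n^2\le\eta_j \tag{9}$$

*for all large $j$. If, in addition, $x_1\in C$, $\|x_1-p\|\le b$ and $\sup\alpha_n\le1-1/b$, then (9) holds for all $j\ge0$, and $\|x_n-p\|\le b+3$ for all $n$.*

*Proof* Put $R_j:=b+2j+1$. We may decrease the $\eta_j$ so that they are nonincreasing and at most $1$. By (4) with $\nu=-Ap$ and $w=p$, we may also assume that

$$\langle Ap,p-x\rangle\le2^{-j}\qquad(x\in B(R_j,\eta_j)). \tag{10}$$

Strong nonexpansivity provides $\theta_j>0$ such that $\|x-p\|-\|Tx-p\|\ge\theta_j$ whenever $\|x-p\|\le R_j$ and $\|x-Tx\|\ge\eta_j/2$. Take integers $M_j>(b+j)(R_j+1)/\theta_j$ and a gauge with
$$\rho_j\le\min\Bigl\{\frac{\eta_j}{4M_j},\frac{\eta_{j+1}}{4M_{j+1}}\Bigr\},\qquad\rho_{j+1}\le\rho_j/2 .$$
For a $\rho$-fine run we have $\sum_{\lfloor s_n\rfloor=l}\gamma_n\le2$ for each $l$. Hence
$$\sum_{s_n\ge j}\gamma_n^2\le2\sum_{l\ge j}\rho_l\le4\rho_j\le\eta_j\qquad(j\ge0).$$

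Let $j\ge1$ be so large that $\|x_1-p\|\le b+j$ and $\sup\alpha_n\le1-1/(b+j)$, and let $\lfloor s_n\rfloor=j$. By (7), $\|x_i-p\|\le R_j$ for $i\le n$. Let $m$ be the first index with $s_m\ge j-1$. Then $s_m\le j-3/4$, and $\gamma_i\le\eta_j/(4M_j)$ for $i\ge m$. Thus $n-m\ge M_j$.

If $\|x_i-Tx_i\|\ge\eta_j/2$ held for all $i$ with $n-M_j\le i<n$, then (7) would give
$$\|x_n-p\|\le R_j-\frac{M_j\theta_j}{b+j}+1<0 .$$
So one of these residuals is below $\eta_j/2$, and (8) gives $\|x_n-Tx_n\|\le\eta_j$. Since $\{\eta_j\}$ is nonincreasing, (9) follows for large $j$.

For the same $j$, monotonicity and (10) give
$$\sum_{\lfloor s_n\rfloor=j}r_n\langle Ax_n,p-x_n\rangle_+\le2^{1-j}.$$
Lemma 3.1 now shows that the run is bounded and that $t_n\to\infty$.

Under the additional assumptions, the argument applies to every $j\ge1$. It also applies to $j=0$ when $n>M_0$. When $j=0$ and $n\le M_0$, the residual bound follows from (8) and $x_1=Tx_1$. Summing (6) then gives $\|x_n-p\|^2\le b^2+8+1\le(b+3)^2$. □

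The third lemma is a one-sided relative of the product formulas of Brézis and Pazy [18]. It does not require the iterates to be close to $C$ in norm.

**Lemma 3.3** *Let $H$ be separable, let $K\subset H$ be compact, and let $R,\tau,\varepsilon>0$. There is $\eta\in(0,1)$ with the following property for every run. Suppose that $t\le t'\le t+\tau$, where $t\in[t_m,t_{m+1})$ and $t'\in[t_n,t_{n+1})$. If $x_m,\dots,x_n\in B(R,\eta)$ and $\sum_{i=m}^n\gamma_i^2\le\eta$, then*
$$\|x(t')-S(t'-t)P_Cy\|^2\le\|x(t)-y\|^2+\varepsilon\qquad(y\in K).$$

*Proof* The mappings $S(h)P_C$ are nonexpansive and fix $p$. Both squared norms are therefore Lipschitz in $y\in K$, with a constant depending only on $K$ and $R$. By passing to a finite net, it suffices to treat a single point $y$.

Put $c:=P_Cy$ and $z(h):=S(h)c$, and let $\sigma$ be a Lipschitz constant of $z$. The function $\nu(h):=-z'(h)-Az(h)$ lies in $N_C(z(h))$ almost everywhere. It is measurable and essentially bounded on $[0,\tau+1]$, because $Az(\cdot)$ is weakly continuous. Define
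$$g_\eta(h):=\sup_{x\in B(R,\eta)}\langle\nu(h),x-z(h)\rangle_+ .$$
This is a continuous function of $(\nu(h),z(h))$, so it is measurable. By (4) and dominated convergence, $\int_0^{\tau+1}g_\eta\to0$ as $\eta\downarrow0$.

Let $h_i:=t_i-t_m$, so that $h_n\le\tau+1$. For $m\le i<n$, monotonicity gives
$$\begin{aligned}\|x_i-z(h_{i+1})\|^2-\|x_i-z(h_i)\|^2&=2\int_{h_i}^{h_{i+1}}\langle Az(h)+\nu(h),x_i-z(h)\rangle\,dh\\&\le2\int_{h_i}^{h_{i+1}}\bigl(\langle Ax_i,x_i-z(h)\rangle+g_\eta(h)\bigr)\,dh .\end{aligned}$$
Add (6), applied to the point $z(h_{i+1})\in C$. The terms containing $Ax_i$ combine into
$$2\int_{h_i}^{h_{i+1}}\langle Ax_i,z(h_{i+1})-z(h)\rangle\,dh\le\sigma\lambda_i^2\|Ax_i\|\le\sigma\gamma_i^2 .$$
Summing over $i$, we obtain
$$\|x_n-z(h_n)\|^2\le\|x_m-c\|^2+2\int_0^{\tau+1}g_\eta+(1+\sigma)\eta .$$
Furthermore,
$$\|x_m-c\|^2\le\|x_m-y\|^2+2\sup_{x\in B(R,\eta)}\langle y-c,x-c\rangle_+ ,$$
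and the supremum tends to $0$ by (4), since $y-c\in N_C(c)$. Finally, $|h_n-(t'-t)|\le\sqrt\eta$. Replacing $z(h_n)$ by $z(t'-t)$ therefore costs at most $2\sigma(R+\|c-p\|)\sqrt\eta$. All the errors tend to $0$ with $\eta$, independently of the run. □

We can now prove the main theorem.

**Theorem 3.1** *Let $H$ be separable, let $T$ be strongly nonexpansive, and let $A$ be monotone and hemicontinuous with $Z\neq\emptyset$. There is a gauge $\rho$, depending only on $T$ and $A$, such that every $\rho$-fine run of Algorithm 3.1, from any $x_1\in H$, has the following properties.*

(i) *For each $\varepsilon>0$ there are $c\in C$ and $i\in\mathbb N$ such that*
$$\limsup_{t\to\infty}|\langle x(t)-S(t-i)c,e\rangle|\le\varepsilon\|e\|\qquad\text{for all }e\in H .$$

(ii) *The averages $\sum_{k\le n}\lambda_kx_k\big/\sum_{k\le n}\lambda_k$ converge weakly to a point of $Z$.*

(iii) *If (F) holds, then $\{x_n\}$ converges weakly to a point of $Z$.*

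*Proof* There are three steps:

(a) Construct compact comparison sets and the gauge.

(b) Show that the distance from the run to these sets converges, and deduce (i).

(c) Deduce (ii) and (iii).

Step (b) is an energy increment argument, of the kind familiar from proofs of regularity lemmas. A persistent weak discrepancy between the run and a trajectory would produce a trajectory that is closer to the run in norm.

(a) Let $e_0=0,e_1,e_2,\dots$ be dense in $H$. Starting with $K_0:=\{p\}$, define
$$L_j:=\{S(h)y+e_l:\ y\in K_j,\ h\in[0,1],\ l\le j\},$$
$$K_{j+1}:=\{S(h)P_Cy:\ y\in L_j,\ h\in[0,1]\}.$$
These sets are compact. They satisfy $K_j\subset C\cap L_j$ and $S(1)K_j\subset K_{j+1}$.

For $j\ge1$, let $\eta_{j-1}$ be the number given by Lemma 3.3 for $K=L_j$, $R=j$, $\tau=1$ and $\varepsilon=2^{-j}$. Let $\rho$ be the gauge given by Lemma 3.2 for this sequence and $b=1$.

A $\rho$-fine run is bounded and has $t_n\to\infty$. If $t\ge j$ and $t\in[t_m,t_{m+1})$, then $s_m\ge t_m>j-1$. Hence (9) and Lemma 3.3 give an index $j_0$ such that

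$$\|x(t')-S(t'-t)P_Cy\|^2\le\|x(t)-y\|^2+2^{-j} \tag{11}$$

whenever $j\ge j_0$, $j\le t\le t'\le j+1$ and $y\in L_j$.

(b) Put $D_j:=\operatorname{dist}(x(j),K_j)^2$. By (11), $D_{j+1}\le D_j+2^{-j}$ for $j\ge j_0$. Thus $D_j$ converges to some $D\ge0$, which may be positive.

Fix $i\ge j_0$. Let $c\in K_i$ be a point nearest to $x(i)$, and put $z(t):=S(t-i)c$. Then $z(j)\in K_j$ for $j\ge i$, and repeated use of (11) gives

$$\|x(t)-z(t)\|^2\le D_i+2^{1-i}\qquad(t\ge i). \tag{12}$$

Fix $l$, and let $t\in[j,j+1]$ with $j\ge\max\{i,l\}$. The point $y:=z(t)+e_l$ belongs to $L_j$, so $S(j+1-t)P_Cy\in K_{j+1}$. By (11) with $t'=j+1$,
$$D_{j+1}\le\|x(t)-z(t)-e_l\|^2+2^{-j}.$$
Expanding the square and using (12), we get
$$2\langle x(t)-z(t),e_l\rangle-\|e_l\|^2\le D_i+2^{1-i}-D_{j+1}+2^{-j}.$$
Consequently, every weak cluster point $g$ of $x(t)-z(t)$ as $t\to\infty$ satisfies
$$2\langle g,e_l\rangle-\|e_l\|^2\le D_i-D+2^{1-i}\qquad\text{for all }l .$$
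By density, $\|g\|^2\le D_i-D+2^{1-i}$. The right side is at most $\varepsilon^2$ when $i$ is large. Since $x(t)-z(t)$ is bounded, (i) follows.

(c) Let $\varepsilon>0$, and take $c$ and $i$ from (i). The means of $S(\cdot)c$ converge weakly to some $q_\varepsilon\in Z$. The averages in (ii) equal $t_{n+1}^{-1}\int_0^{t_{n+1}}x(t)\,dt$. By (i), all their weak cluster points lie within $\varepsilon$ of $q_\varepsilon$. Since $\varepsilon$ is arbitrary and $Z$ is closed, there is exactly one cluster point, and it lies in $Z$. This proves (ii).

Under (F) we have $S(t)c\rightharpoonup q_\varepsilon$. The same argument then applies to $\{x_n\}$ itself and proves (iii). □

Property (F) cannot be weakened.

**Theorem 3.2** *Let $H$, $T$ and $A$ be as in Theorem 3.1.*

(i) *For $c\in C$, $a\in[0,1)$ and $\varepsilon>0$, there is a gauge $\rho$ such that every $\rho$-fine run with $x_1=c$ and $\sup\alpha_n\le a$ satisfies $\|x(t)-S(t)c\|\le\varepsilon$ for all $t\ge0$.*

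(ii) *There is a gauge for which all fine runs converge weakly if and only if (F) holds.*

*Proof* (i) Put $b:=\max\{\|c-p\|,1/(1-a)\}$. Let $\eta_j'$ be given by Lemma 3.3 for $K=\{S(j)c\}$, $R=b+3$, $\tau=1$ and error $\varepsilon^22^{-j-1}$. Apply Lemma 3.2 with $\eta_j:=\min\{\eta'_j,\eta'_{j+1}\}$. Its last assertion and Lemma 3.3 give
$$\|x(t)-S(t)c\|^2\le\|x(j)-S(j)c\|^2+\varepsilon^22^{-j-1}$$
for all $j\ge0$ and $t\in[j,j+1]$. Since $x(0)=c$, summation proves (i).

(ii) Sufficiency is Theorem 3.1(iii). Conversely, suppose that all $\rho$-fine runs converge weakly, and let $c\in C$ and $\varepsilon>0$. Take a run from $c$ with $\alpha_n=0$ that is fine for the minimum of $\rho$ and the gauge in (i). Every weak cluster point of $S(t)c$ lies within $\varepsilon$ of the limit of this run. Since $\varepsilon$ is arbitrary, $S(t)c$ converges weakly. □

**Remark 3.1** In Theorem 3.1 it suffices that $\gamma_n\le\rho_{\lfloor s_n\rfloor}$ for large $n$. Indeed, deleting initial terms only decreases $s_n$. Given countably many problems with gauges $\rho^{(k)}$, $k\ge0$, the gauge $\rho_j:=\min_{k\le j}\rho^{(k)}_j$ therefore serves all of them.

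We next consider explicit steps such as $\gamma_n=1/n$. Here $H$ need not be separable. Case (i) below is in the spirit of Bruck's weak asymptotic regularity criterion [19], and case (ii) adapts the demipositivity argument of [17].

**Theorem 3.3** *Let $T$ be strongly nonexpansive, and let $A$ be monotone and hemicontinuous with $Z\ne\emptyset$. Suppose that a run satisfies $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and*

$$\sum_nr_n\langle Ax_n,q-x_n\rangle_+<\infty\qquad\text{for all }q\in Z. \tag{13}$$

*Then $\{x_n\}$ converges weakly to a point of $Z$ in each of the following cases:*

(i) *$(x_n-y_n)/r_n\rightharpoonup0$;*

(ii) *$A$ is paramonotone and Fréchet differentiable at some point of $Z$.*

*Proof* By Lemma 3.1, $t_n\to\infty$ and $\{\|x_n-q\|\}$ converges for each $q\in Z$. Hence $\langle x_n,q-q'\rangle$ converges for $q,q'\in Z$, so at most one weak cluster point lies in $Z$. By (7) and strong nonexpansivity, $x_n-Tx_n\to0$. Thus all weak cluster points lie in $C$.

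Let $q\in Z$ and $y\in C$. Sum (6), use monotonicity, and subtract $\|x_n-q\|^2-\|x_m-q\|^2$. This gives

$$\langle x_n-x_m,q-y\rangle\le\sum_{i=m}^{n-1}\lambda_i\langle Ay,y-x_i\rangle+o(1) \tag{14}$$

as $m\to\infty$, uniformly in $n\ge m$. Suppose that $x_{m_k}\rightharpoonup v$. It remains to show that $v\in Z$.

(i) Choose $n_k$ with $t_{n_k}-t_{m_k}\to1$. Since $x_{i+1}-x_i=\lambda_i(y_i-x_i)/r_i$, we have
$$\max_{m_k\le i\le n_k}|\langle x_i-v,e\rangle|\to0\qquad(e\in H).$$
Then (14) gives $\langle Ay,y-v\rangle\ge0$ for all $y\in C$, so $v\in Z$.

(ii) Take $p$ to be the point of differentiability, and let $\delta>0$. Since $\sum\lambda_i|\langle Ax_i,x_i-p\rangle|<\infty$, there are $n_k\ge m_k$ such that
$$t_{n_k}-t_{m_k}\le\delta\qquad\text{and}\qquad\langle Ax_{n_k},x_{n_k}-p\rangle\to0 .$$
By Lemma 2.2, all weak cluster points of $\{x_{n_k}\}$ lie in $Z$. Hence $\{x_n\}$ has exactly one weak cluster point $q$ in $Z$, and $x_{n_k}\rightharpoonup q$. Now (14) with $y=v$ gives
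$$\|q-v\|^2\le\delta\|Av\|\sup_i\|v-x_i\|.$$
Since $q$ does not depend on $\delta$, we conclude that $v=q$. □

**Remark 3.2** Under (H1), the ratio $\gamma_n/r_n\ge1$ is bounded, and (H3) implies (13). So Theorem 3.3(i) contains [2, Theorem 3.2] when $\sum r_n=\infty$. When $\sum r_n<\infty$, (H2) gives $\sum\|x_{n+1}-x_n\|<\infty$. The convergence in [2, Theorem 3.1] is therefore strong.

Theorem 3.1, Lemma 2.2 and Bruck's theorem together give the following.

**Corollary 3.1** *Let $H$, $T$ and $A$ be as in Theorem 3.1. Suppose that one of the following holds:*

- *$A$ is the gradient of a continuous convex function;*
- *$A$ is paramonotone and Fréchet differentiable at one solution;*
- *$A+N_C$ is demipositive.*

*Then there is a gauge $\rho$ such that every $\rho$-fine run converges weakly to a solution of (1).*

## 4 Examples

The first two examples show that Theorem 3.1 applies where the earlier hypotheses fail for all step sizes.

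**Example 4.1** Let $H=\ell^2(\mathbb Z)$, $T=I$ and $A=V-V^*$, where $V$ is the bilateral shift. Then $Z=\{0\}$. The skew operator $A$ has absolutely continuous spectrum, so (F) holds by the Riemann–Lebesgue lemma, and Theorem 3.1(iii) applies. However,
$$\|x_n-y_n\|/r_n=\|Ax_n\|,\qquad\|Ax_{n+1}\|^2=\|Ax_n\|^2+\lambda_n^2\|A^2x_n\|^2 .$$
Thus (H2) fails for every run with $x_1\ne0$.

**Example 4.2** Let $E\subset\mathbb R^2$ be the closed unit disc centered at $(1,0)$. Let $T=I-P_E$ and $A\equiv(0,1)$. Then $C=Z=(-\infty,0]\times\{0\}$, and Corollary 3.1 applies. Consider the Fitzpatrick-gap condition of [8] for the inner operator $I-T$, at the solution $0$ and the normal $\nu=(0,-1)$. Its summands have the form
$$\sup_y\langle y,r\nu-P_Ey\rangle\ \ge\ \sup_y\Bigl(\langle y,r\nu\rangle-\max_{w\in E}\langle y,w\rangle\Bigr).$$
This is $+\infty$ for every $r>0$, because $r\nu\notin E$.

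The last example shows that the gauge cannot be chosen from $(C,A)$ alone. It also shows that fineness cannot be replaced by square summability together with (H1) and (H3).

**Proposition 4.1** *In $H=\ell^2\oplus\ell^2$ there are a bounded skew linear operator $A$ and a closed convex cone $C$, satisfying $\mathrm{VI}(C,A)=\{0\}$ and (F), with the following property. For every gauge $\rho$, there are a firmly nonexpansive $T$ with $\mathrm{Fix}(T)=C$ and a $\rho$-fine run that does not converge weakly. This run has $\alpha_n=0$ and $\sum r_n^2<\infty$, and it satisfies (H1) and (H3).*

*Proof* There are three steps:

(a) Define $A$ and study its flows on a family of cones.

(b) Build an oscillating chain of flows and projections.

(c) Reproduce the chain by a run.

(a) Write $x=(u,f)$, with coordinates indexed by $j\ge1$. Put $\omega_j:=1/j!$ and $u_0:=0$, and define
$$-A(u,f):=\bigl((\omega_{j-1}u_{j-1}-\omega_ju_{j+1}-\omega_jf_j)_j,\ (\omega_ju_j)_j\bigr).$$
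Then $A$ is skew and $\|A\|\le3$. For $1\le k\le\infty$, let
$$Q_k:=\{(u,f):u\ge0,\ f\ge0,\ f_j=0\text{ for }j<k\},\qquad C:=Q_\infty .$$
Testing in the direction of the coordinate $u_{j+1}$ shows that every point of $\mathrm{VI}(Q_k,A)$ satisfies

$$(j+1)u_j\le u_{j+2}+f_{j+1}\qquad(j\ge1). \tag{15}$$

In particular, $\mathrm{VI}(C,A)=\{0\}$.

Consider the projected flow on $Q_k$. Almost everywhere, a coordinate obeys $x'=-Ax$ when it is positive and has derivative zero when it vanishes. Hence the norm is constant, and
$$\frac{d}{dt}\sum_{i\le j}(u_i^2+f_i^2)=-2\omega_ju_ju_{j+1}\le0 .$$
For $j\ge k$, the sign of the normal cone gives $f_j'\ge\omega_ju_j\ge0$, and so $f_j'=\omega_ju_j$ almost everywhere. It follows that all coordinates converge. For $k=\infty$, this proves (F).

Now let $3\le k<\infty$, and start at $e:=((1,0,0,\dots),0)$. For $j\ge k$ we have $u_{j+1}'\le\omega_ju_j=f_j'$, so
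$$0\le u_{j+1}(t)\le f_j(t)\le f_j(\infty).$$
By dominated convergence, the trajectory converges in norm to a unit vector $(u^*,f^*)\in\mathrm{VI}(Q_k,A)$. Since each $f_j$ is bounded, $u_j^*=0$ for $j\ge k$. By (15), $u^*_{k-1}\le1/k$ and $u_j^*\le u^*_{j+2}/2$ for $j\le k-2$. Thus $\|u^*\|\le2/k$. At some time $\tau\ge1$, the trajectory is therefore within $5/k$ of a finitely supported unit vector $g\in Q_k$ with zero $u$-component.

(b) For $m\in\mathbb N$, put $\phi_l:=l\pi/(2m)$ and $v_l:=(\cos\phi_l)g+(\sin\phi_l)e$. The cones
$$Q_k\cap\{x:\ \sin\phi_l\,\langle x,g\rangle\le\cos\phi_l\,\langle x,e\rangle\}\qquad(l=1,\dots,m)$$
decrease, and they contain $Q_{k'}$ for all large $k'$. The projection of $v_{l-1}$ onto the $l$th cone is $\cos(\pi/(2m))v_l$. These projections lead from $v_0=g$ back to $v_m=e$ with total error $m(1-\cos(\pi/(2m)))$, which tends to $0$ as $m\to\infty$.

Alternate the flow in (a) with these projections, taking $k$ and $m$ rapidly increasing. We obtain closed convex cones $H=C_0\supset C_1\supset\cdots$ with intersection $C$, times $\tau_i\ge0$ with $\sum\tau_i=\infty$, and unit vectors $w_i\in C_i$ with $w_0=e$, such that
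$$\sum_{i\ge1}\|w_i-S_i(\tau_i)P_{C_i}w_{i-1}\|\le\tfrac1{32}.$$
Here $S_i$ is the projected flow on $C_i$. Each of the relations $w_i=e$ and $w_i\perp e$ holds infinitely often.

(c) For weights $\mu_i\in(0,2^{-i}]$, to be chosen inductively, define
$$T:=I-\sum_{l\ge1}\mu_l(I-P_{C_l}),\qquad T_i:=I-\sum_{l=1}^i\mu_l(I-P_{C_l}).$$
These are convex combinations of firmly nonexpansive mappings, so they are firmly nonexpansive. The identity $\langle x-Tx,x\rangle=\sum_l\mu_l\|x-P_{C_l}x\|^2$ gives $\mathrm{Fix}(T)=C$. Likewise, $\mathrm{Fix}(T_i)=C_i$.

Suppose that $\mu_1,\dots,\mu_i$ have been chosen, and put $c:=P_{C_i}w_{i-1}$. The points $T_i^Nw_{i-1}$ move along the segment $[w_{i-1},c]\subset C_{i-1}$ and converge to $c$ as $N\to\infty$. If $\tau_i>0$, then also
$$\bigl(T_i(I-\tfrac{\tau_i}{M}A)\bigr)^Mc\to S_i(\tau_i)c\qquad(M\to\infty).$$
Indeed, for large $M$ these iterates have norm at most $2$, so their normalized steps are at most $6\tau_i/M$. For any given gauge, they therefore form the beginning of a fine run once $M$ is large, and Theorem 3.2(i) applies.

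Choose $M$, then $N$, and place $N$ sufficiently small positive steps before the $M$ equal steps. The equal steps are omitted if $\tau_i=0$. By continuity, we obtain a finite block of steps $r$ with which the iteration for $T_i$ carries $w_{i-1}$ to within $2^{-i}/64$ of $S_i(\tau_i)c$. We can also arrange that, on this block,
$$\tau_i\le\sum r\le\tau_i+1,\qquad\sum r^2\le2^{-i}/9,\qquad 6r\le\rho_{J_i},$$
where $J_i:=\lceil6\sum_{l\le i}(\tau_l+1)\rceil$. Since $\|Tx-T_ix\|\le\|x\|\sum_{l>i}\mu_l$, we can require all later weights to be so small that the same block, used with $T$, has error at most $2^{-i}/32$.

Concatenate the blocks and start at $x_1=e$. Each mapping $T(I-r_nA)$ fixes $0$ and has Lipschitz constant at most $(1+9r_n^2)^{1/2}$. The product of these constants is less than $2$. Hence $\|x_n\|\le2$ and $r_n\le\gamma_n\le6r_n$, so the run is $\rho$-fine and satisfies (H1). It satisfies (H3) because $\langle Ax_n,x_n\rangle=0$.

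At the end of block $i$, the iterate is within $2(\frac1{32}+\frac1{32})=\frac18$ of $w_i$. Thus $\langle x_n,e\rangle\ge7/8$ infinitely often, and $\langle x_n,e\rangle\le1/8$ infinitely often. □

## 5 Conclusion

We considered solvable monotone, hemicontinuous variational inequalities over the fixed point set of an arbitrary strongly nonexpansive mapping in a separable Hilbert space. Iteration (2) converges weakly to a solution, for all initial points and all sufficiently small nonsummable normalized steps, exactly when the projected flow is weakly convergent. With such steps its weighted averages always converge weakly to a solution. The required smallness depends on the problem, and its dependence on the mapping cannot be removed. Explicit gauges for particular classes of mappings without error bounds are not obtained here.
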